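# Blind Feature Selection from Hidden Non-Gaussian Factors at the Oracle Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature selection from $m$ samples of a pair $(x,y)\in\mathbb R^d\times\mathbb R$. The data vector $x$ is a noisy superposition of unknown atoms with hidden random factors, and $y$ follows a single-index model in $r$ of these factors. Genzel and Kutyniok asked whether the signal vector of this model and the dictionary of atoms can be learned simultaneously. For Gaussian factors, this is impossible. For independent non-Gaussian active factors with $\ell^1$-bounded representations, we give a polynomial-time method. It recovers the active atoms with entrywise error $O(\sqrt{\log d/m})$ and, for smooth links, their weights with Euclidean error $O(\sqrt{r\log d/m})$. The latter is the rate of an oracle that observes the factors. The weights are proportional to the signal vector up to a curvature term, which even the oracle cannot avoid in general. The atoms may be dense and overlapping, the noise is Gaussian with unknown covariance, and the inactive factors may be arbitrary in number and dependence. The main tool is an algorithm that lists all rank-one slices of sufficient strength of any fourth-order cumulant tensor, under entrywise errors whose admissible size does not depend on the dimension.

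**Key words.** Dictionary learning, errors in variables, feature selection, high-dimensional data, independent components, non-linear observations, semidefinite programming.

## 1. Introduction

### 1.1 Motivation: Selecting Hidden Factors Without a Dictionary

A mass spectrum records many proteins at once, while a diagnosis usually depends on the concentrations of only a few. Genzel and Kutyniok [10] modeled this situation by

$$x=\sum_{k=1}^p s_k a_k+n\in\mathbb R^d,\qquad y=f(\langle s,z_0\rangle). \tag{1.1}$$

Here $s=(s_1,\dots,s_p)$ contains the hidden *factors*, $n$ is Gaussian noise, and $f$ is an unknown, possibly random function. The *atoms* $a_k$ form the rows of the *dictionary* $D\in\mathbb R^{p\times d}$. A factor is *active* if its index lies in the support $S$ of the *signal vector* $z_0$.

Suppose that the factors are Gaussian, the data are standardized, $f=\operatorname{sign}$, and $z_0=D\beta_0$ with $\|\beta_0\|_1\le R$. It is shown in [10] that the Lasso solution $\hat\beta$, computed from $m$ raw samples, satisfies

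$$\|D\hat\beta-\lambda_0 z_0\|_2\le C\Big(\Big(\frac{R^2\log (2d)}{m}\Big)^{1/4}+\sqrt{\sigma_0}\Big), \tag{1.2}$$

where $\lambda_0$ is a scaling factor and $\sigma_0^2=\operatorname{Var}\langle\beta_0,n\rangle$. To turn $\hat\beta$ into a statement about proteins, one has to know $D$. For isolated peaks an expert can supply this knowledge, but for superposed atoms this is much harder. The dependence on $D$ is the subject of the second guiding question of [10], and learning $z_0$ together with $D$ is posed there as an open problem. We split it into three parts.

- **(Q1)** Can the active atoms and their weights be recovered from raw samples in polynomial time?
- **(Q2)** Do $O(|S|\log d)$ samples suffice, as they do for observed factors?
- **(Q3)** Can one avoid an error term that is caused by the noise and persists as $m\to\infty$?

For Gaussian factors, the answer to (Q1) is negative. Let $x=s\sim\mathcal N(0,I_2)$ and $y=\operatorname{sign}(s_1)$. The variables $s_\pm=(s_1\pm s_2)/2$ are also independent, and

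$$x=s_+(1,1)+s_-(1,-1),\qquad y=\operatorname{sign}(s_++s_-).$$

Thus even the number of active factors is not identifiable. We show that all three questions have positive answers for a large class of non-Gaussian factors.

### 1.2 Key Concepts: Filters, Cumulant Slices, and Collisions

Call $\beta\in\mathbb R^d$ a *filter* for the $k$-th factor if $D\beta=e_k$, so that $\langle\beta,x\rangle=s_k+\langle\beta,n\rangle$. Let $\mathcal K$ be the fourth cumulant tensor of $x$, and let $\kappa_k$ be the fourth cumulant of $s_k$. Cumulants add over independent summands, and fourth cumulants vanish for Gaussian vectors. If $s_k$ is independent of the other factors, we therefore have

$$\mathcal K(\beta,\cdot,\cdot,\cdot)=\kappa_k\,a_k^{\otimes3}. \tag{1.3}$$

The entries of $\mathcal K$ can be estimated from $O(\log d)$ samples, and (1.3) is stable under entrywise errors when $\|\beta\|_1$ is bounded. The difficulty is to solve this non-convex equation efficiently. Whitening and spectral perturbation bounds are unavailable, because the estimation error may be huge in operator norm.

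We determine the entries of $a_k$ one at a time and prune the search tree by a semidefinite program. To bound the width of the tree, we define the *collision* of two solutions of this program, which is a bilinear expression. Solutions in separated branches have almost no collision, so an average of many of them has almost no collision with itself. On the other hand, we prove that every solution has a large self-collision. The proof applies the Cauchy–Schwarz inequality to a quadratic form in $x$, and so it needs no model for the remaining factors. Consequently, the width of the tree is independent of $d$.

### 1.3 A First Look at the Main Result

The following statement is a simplified form of Theorem 2.4. Its hypotheses and normalizations are made precise in (M1)–(M3) below.

**Theorem 1.1.** *Suppose that at most $r$ factors are active. Let each of them be independent of all other factors, have a fourth cumulant of modulus at least $\kappa$, and admit a filter of $\ell^1$-norm at most $R$. Let $g(t)=\mathbb E f(t)$ satisfy $|g'|,|g''|\le L$, and let $\mu=\mathbb Eg'(\langle s,z_0\rangle)$ satisfy $|\mu|\ge1/L$.*

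*There are a polynomial-time estimator and a constant $C_*$, polynomial in $R$, $1/\kappa$ and $L$, such that the following holds with probability at least $0.99$. If $m\ge C_*r\log(2d)$, then, up to relabeling and signs,*

$$\max_{k\in S}\|\hat a_k-a_k\|_\infty\le C_*\sqrt{\frac{\log(2d)}m},\qquad \|\hat z-\mu z_0\|_2\le C_*\sqrt{\frac{r\log(2d)}m}+\frac{3\|g''\|_\infty}{\kappa}\|z_0\|_4^2 .$$

The estimator receives only the samples and the numbers $r,R,\kappa$. The last term vanishes for noisy linear observations and is of order $r^{-1/2}$ for flat signal vectors. It comes from the curvature of the link: the limit of $\hat z$ does not depend on the noise $n$.

### 1.4 Contributions and Related Work

The closest works are [10] and its sequel [11], which build on the analysis of the Lasso with non-linear observations in [22]. The sequel admits sub-Gaussian factors, but still needs the dictionary, or an approximation of it, to estimate $z_0$. Bing, Bunea, and Wegkamp [6] do estimate unknown loadings together with regression weights. They consider linear observations and fewer than $\sqrt m$ factors, each of which has two features that load on it alone. Sparse regression with noisy covariates, as in [18], assumes a known or separately estimated noise covariance.

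Identifying atoms through non-Gaussianity is the principle of independent component analysis [8]. Polynomial-time methods are known for Gaussian noise [3, 5, 14] and for splitting off an independent subspace [25]. Their sample bounds are polynomial in the dimension. Without further structure, order $d$ samples are necessary, and low-degree polynomial methods need about $d^2$ [4]. Structured models have been studied as well. Abrahamsen and Rigollet [1] exploit sparsity of the mixing matrix. Wang and Drton [26] allow $d\gg m$ for acyclic models without measurement noise, at a cost exponential in the in-degree. To our knowledge, Theorem 2.2 is the first polynomial-time guarantee from logarithmically many samples that requires structure only of the component being sought.

Several ingredients have known origins. The relation between slices that we test also underlies simultaneous diagonalization [17], and semidefinite programs for tensor decomposition appear in [20]. The pruned search follows the pattern of Goldreich and Levin [12]. The use of averaged solutions is inspired by list-decodable regression [16, 23]. Our approximate filters resemble the $\ell^1$-constrained inverses of [7], and estimating a slope by a ratio of cumulants is due to Geary [9]. Error terms that depend on the flatness of $z_0$ are familiar from [2, 13], and we use Stein's method in the spirit of [13].

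The main new steps are the self-collision bound of Lemma 5.2 and a screening rule that keeps the sample size linear in $r$.

### 1.5 Outline and Notation

Section 2 contains the model, the algorithms, and the guarantees. Consequences and limits are discussed in Section 3, and open problems in Section 4. The main proofs are given in Section 5.

For vectors, matrices, and tensors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the *entrywise* norms, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The Frobenius norm is $\|\cdot\|_F$. We put

$$\operatorname{dist}(a,a')=\min\{\|a-a'\|_\infty,\|a+a'\|_\infty\},\qquad \mathcal K(b)=\mathcal K(b,\cdot,\cdot,\cdot).$$

For centered random variables, the joint cumulant is

$$\operatorname{cum}(V_1,\dots,V_4)=\mathbb E[V_1V_2V_3V_4]-\mathbb E[V_1V_2]\mathbb E[V_3V_4]-\mathbb E[V_1V_3]\mathbb E[V_2V_4]-\mathbb E[V_1V_4]\mathbb E[V_2V_3].$$

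Other variables are centered first. The letters $c,C$ and the symbol $O(\cdot)$ refer to numerical constants.

For symmetric matrices, $P\preceq_\tau Q$ means that $P\preceq Q+E$ for some symmetric $E$ with $\|E\|_\infty\le\tau$. In this case,

$$\langle P,X\rangle\le\langle Q,X\rangle+\tau\qquad\text{for all }X\succeq0\text{ with }\|X\|_1\le1. \tag{1.4}$$

## 2. Framework for Blind Feature Selection and Theoretical Guarantees

### 2.1 Model Assumptions and Problem Formulation

We observe $m$ independent copies of the pair $(x,y)$ in (1.1). Fix $R\ge1$ and $0<\kappa\le1$.

- **(M1)** The vectors $s,n$ and the random function $f$ are independent. Both vectors are centered, and $n$ is Gaussian. We have $|S|\le r$, $\|z_0\|_2=1$, $\mathbb Ey^8\le1$, and $\mathbb Ex_j^8\le1$ for all $j$.
- **(M2)** For each $k\in S$, the factor $s_k$ is independent of $(s_l)_{l\ne k}$, and $|\kappa_k|\ge\kappa$. Moreover, $\|a_k\|_\infty=1$, and there is $\beta_k\in\mathbb R^d$ with $D\beta_k=e_k$ and $\|\beta_k\|_1\le R$.

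Write $T=\langle s,z_0\rangle$ and $g(t)=\mathbb Ef(t)$. The next assumption is used only to estimate the weights. It covers noisy linear, logistic, and probit observations.

- **(M3)** The function $g$ is twice continuously differentiable. For some $L\ge1$, we have $|g'|,|g''|\le L$ and $|\mu|\ge1/L$, where $\mu=\mathbb Eg'(T)$.

The filter condition is the representation hypothesis of [10], imposed on each active coordinate vector instead of on $z_0$. By duality, it says that $a_k$ has $\ell^\infty$-distance at least $1/R$ from the span of the other atoms.

For example, let a narrow peak equal $1$ at channel $j$ and vanish at channels $j\pm h$. If all other atoms are affine on these three channels, then $e_j-(e_{j-h}+e_{j+h})/2$ is a filter with $R=2$. This holds however many broad atoms lie underneath the peak.

Since the data are normalized, a strong background or strong noise makes $\kappa$ small. It affects the guarantees in no other way.

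### 2.2 Listing the Components of a Cumulant Tensor

In this subsection, $x$ is an *arbitrary* centered random vector with $\mathbb Ex_j^4\le1$ for all $j$. Its fourth cumulant tensor satisfies $\|\mathcal K\|_\infty\le4$.

**Definition 2.1.** A triple $(a,b,\lambda)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ is a *$\delta$-component* if

$$\|a\|_\infty=1,\qquad\|b\|_1\le1,\qquad\|\mathcal K(b)-\lambda a^{\otimes3}\|_\infty\le\delta .$$

Its *strength* is $|\lambda\langle a,b\rangle|$.

**Theorem 2.2.** *Let $0<\gamma\le1$ and $0<\delta\le c\gamma^{32}$. Given $\gamma$, $\delta$, and a symmetric tensor $\hat{\mathcal K}$ with $\|\hat{\mathcal K}-\mathcal K\|_\infty\le\delta$, the algorithm below runs in time polynomial in $d$, $1/\gamma$, and $\log(1/\delta)$. It returns at most $Cd\gamma^{-10}$ triples with the following properties.*

1. *Every returned triple is a $4\delta$-component of strength at least $\gamma/4$.*
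2. *For every $\delta$-component $(a,b,\lambda)$ of strength at least $\gamma$, some returned triple $(\hat a,\hat b,\hat\lambda)$ satisfies $\operatorname{dist}(\hat a,a)\le192\,\delta/\gamma$.*

The algorithm is run for every $j\in\{1,\dots,d\}$ and every sign $\sigma\in\{\pm1\}$. With the constant $c_1$ from Lemma 5.2, set

$$N=\lceil32/(c_1\gamma^{10})\rceil,\qquad\eta_0=\gamma/2560,\qquad\varepsilon=1/\lceil N/\eta_0\rceil .$$

**The test.** For a symmetric tensor $\mathcal T$ of order four, define the matrices

$$M_{ii'}=\mathcal T(e_i,e_{i'},\cdot,\cdot),\qquad M=M_{jj},\qquad\mathcal T[X]=(\langle M_{ii'},X\rangle)_{i,i'}.$$

A *box* is a set $B=\prod_l[\alpha_l-h_l,\alpha_l+h_l]\subset[-1,1]^d$ whose $j$-th side is $\{1\}$. Let $\tau_{\mathcal T}(B)$ be the least $\tau\ge0$ for which some matrix $X$ satisfies

- **(S0)** $X\succeq0$ and $\|X\|_1\le1$;
- **(S1)** $\sigma\langle M,X\rangle\ge\gamma-\tau$;
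- **(S2)** $M_{ii'}XM_{ii'}\preceq_\tau MXM$ for all $i,i'$;
- **(S3)** $\pm\gamma\,\mathcal T[X]\preceq_\tau MXM$;
- **(S4)** $(M_{jl}-\alpha_lM)X(M_{jl}-\alpha_lM)\preceq_\tau h_l^2\,MXM$ for all $l$.

This is a semidefinite program, and its intended solution is $X=bb^{\mathsf T}$. We compute $\tau_{\hat{\mathcal K}}(B)$ to accuracy $\delta$. The box is *accepted* if the result is at most $C_0\delta$, where $C_0$ is a sufficiently large numerical constant.

**The search.** Start with the largest box. For each $l\ne j$ in turn, cut every current box along coordinate $l$ into closed slabs of width $\varepsilon$, and test the slabs. Each maximal run of consecutive accepted slabs is merged into one box of the next generation.

**The refinement.** For each final box, let $\tilde a$ be its center and put $\eta=\eta_0$. For $\ell\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $\ell\le5$, consider the following linear constraints on $b,v\in\mathbb R^d$ and $\lambda\in\mathbb R$:

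$$\begin{gathered}
\|b\|_1\le1,\qquad\ell\le\sigma\lambda\le5,\qquad\ell\langle\tilde a,b\rangle\ge\gamma/3,\\
v_j=0,\qquad\|v\|_\infty\le\eta\sigma\lambda,\qquad\|\lambda\tilde a+v\|_\infty\le\sigma\lambda,\\
\|\hat{\mathcal K}(b)-\lambda\tilde a^{\otimes3}-v\otimes\tilde a\otimes\tilde a-\tilde a\otimes v\otimes\tilde a-\tilde a\otimes\tilde a\otimes v\|_\infty\le2\delta+20\eta^2 .
\end{gathered}\tag{2.1}$$

If they are infeasible for every $\ell$, discard the box. Otherwise take any solution, replace $\tilde a$ by $\tilde a+v/\lambda$, and halve $\eta$. Repeat while $\eta\ge192\,\delta/\gamma$, and return the last triple $(\tilde a,b,\lambda)$.

**Remark 2.3.** One cannot expect Theorem 2.2 to hold for arbitrary bounded tensors. In a symmetric tensor of random signs, plant a block of ones on a set $J$ of $C\delta^{-2}\log d$ indices. By Hoeffding's inequality, $(\mathbf 1_J,\mathbf 1_J/|J|,1)$ satisfies Definition 2.1 with high probability and has strength $1$. Finding it is a hypergraph planted clique problem, for which no polynomial-time algorithm is known. Our proof uses that $\mathcal K$ comes from a probability distribution with bounded moments.

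### 2.3 The Blind Estimator

Put $\gamma=\kappa/R^2$. By (1.3), each active factor yields a $0$-component $(a_k,\beta_k/R,\kappa_k/R)$ of strength at least $\gamma$. Set

$$\delta=C\sqrt{\log(2d)/m},\qquad\Delta=128R^2\delta/\gamma,\qquad\rho=\sqrt r\,\Delta .$$

**(E1) Moments.** Estimate all moments of $(x,y)$ of order at most four by medians of means. Form the resulting estimates $\hat{\mathcal K}$, $\hat q$, $\hat{\mathcal Y}$ of $\mathcal K$, of $q=\operatorname{Cov}(x,y)$, and of $\mathcal Y=(\operatorname{cum}(y,x_i,x_j,x_l))_{i,j,l}$.

**(E2) Atoms.** Apply Theorem 2.2. Keep a maximal subfamily $(\hat a_k,\hat b_k,\hat\lambda_k)_{k\in I}$ whose atoms satisfy $\operatorname{dist}(\hat a_k,\hat a_{k'})>1/(4R)$ for $k\ne k'$. Let $\hat D$ have rows $\hat a_k$, and put $\hat\kappa_k=\hat\lambda_k/\langle\hat a_k,\hat b_k\rangle$.

**(E3) Filters.** Let $\hat\beta_k$ minimize $|\langle\hat q,\beta\rangle|$ over

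$$\mathcal B_k=\{\beta:\ \|\beta\|_1\le R,\ \|\hat D\beta-e_k\|_\infty\le\Delta\},$$

and define

$$\hat\theta_k=\langle\hat q,\hat\beta_k\rangle,\qquad\tilde z_k=\hat{\mathcal Y}(\hat\beta_k,\hat\beta_k,\hat\beta_k)/\hat\kappa_k .$$

If $\mathcal B_k$ is empty, set both numbers to zero.

**(E4) Weights.** Replace $\tilde z_k$ by zero whenever $|\tilde z_k|\le\rho|\hat\theta_k|$. Then keep the $r$ entries of largest modulus, and call the result $\hat z$.

An approximate filter lets through a small multiple of every active factor. Choosing the filter with the *least* covariance with $y$ prevents these contributions from adding up. The screening in (E4) removes candidates whose weight is caused by them alone.

### 2.4 Main Result

For $k\in S$, define

$$\theta_k=\operatorname{Cov}(y,s_k),\qquad\zeta_k=\operatorname{cum}(y,s_k,s_k,s_k)/\kappa_k .$$

These numbers depend only on the joint law of $y$ and the active factors.

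**Theorem 2.4.** *Assume (M1) and (M2), and let $m\ge C\gamma^{-64}\log(2d)$. With probability at least $0.99$, the estimator runs in time polynomial in $m$, $d$, and $1/\gamma$, and the following holds. One can identify $S$ with a subset of $I$ and choose the signs of the triples $(a_k,s_k,z_{0,k})$ so that, with $z_{0,k}=\theta_k=\zeta_k=0$ for $k\in I\setminus S$:*

1. ***Atoms.*** *For every $k\in S$,*
$$\|\hat a_k-a_k\|_\infty\le CR\gamma^{-1}\sqrt{\log(2d)/m}.$$

2. ***Selection for arbitrary links.*** *For every $k\in I$, we have $|\hat\theta_k-\theta_k|\le3\rho$. Hence $\{k:|\hat\theta_k|>3\rho\}=S$ whenever $\min_{k\in S}|\theta_k|>6\rho$. If $g$ is non-decreasing and $k\in S$, then $\theta_kz_{0,k}>0$, unless resampling $s_k$ leaves $g(T)$ almost surely unchanged.*

3. ***Weights.*** *If also (M3) holds and $m\ge CL^6\gamma^{-10}r\log(2d)$, then*
$$\|\hat z-\zeta\|_2\le CL^3\gamma^{-5}\sqrt{\frac{r\log(2d)}m},\qquad|\zeta_k-\mu z_{0,k}|\le\frac{3\|g''\|_\infty}{\kappa}z_{0,k}^2\quad(k\in S).$$

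The first part uses no labels, and its sample size is independent of $p$ and $r$. The second part includes $f=\operatorname{sign}$ and gives exact selection at every noise level once $m$ is large enough. The third part answers (Q2) and (Q3).

## 3. Consequences and Applications

### 3.1 Sharpness of the Error Terms

The model contains sparse linear regression with observed factors, for which the minimax rate is $\sqrt{r\log(d/r)/m}$ [24]. For fixed $R,\kappa,L$ and, say, $r\le\sqrt d$, ignorance of the dictionary therefore costs only a constant factor.

A curvature term cannot be omitted from Theorem 1.1, even when $x=s$. Let $s_1,s_2$ be independent random signs, let $z_0=(0.8,0.6)$, and let $y=(T+\alpha\sin T)/3$ with $0<\alpha\le1$. Then

$$\sin T=s_1\sin(0.8)\cos(0.6)+s_2\cos(0.8)\sin(0.6).$$

So the same pair $(x,y)$ also follows a linear model. Since $\tan(t)/t$ is strictly increasing on $(0,1)$, the signal vector of that model makes an angle of order $\alpha$ with $z_0$.

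### 3.2 Learning the Optimal Representations

In the language of [10], an *optimal representation* of $e_k$ is a filter that attains

$$\sigma_k^2=\min\{\operatorname{Var}\langle\beta,n\rangle:\ D\beta=e_k,\ \|\beta\|_1\le R\}.$$

It is defined through the dictionary and the noise covariance, but its accuracy can be matched without knowing either. Let $\Sigma$ be the covariance matrix of $x$. Let $\hat\Sigma$ be a positive semidefinite matrix that is entrywise closest to the estimate of $\Sigma$ from (E1).

**Corollary 3.1.** *On the event of Theorem 2.4, let $k\in S$, and let $\check\beta$ minimize $\beta^{\mathsf T}\hat\Sigma\beta$ over $\mathcal B_k$. For a fresh sample,*

$$\mathbb E(\langle\check\beta,x\rangle-s_k)^2\le\sigma_k^2+C\Delta .$$

*Proof.* We have $\|\hat\Sigma-\Sigma\|_\infty\le2\delta$. By (5.5) below, every $\beta\in\mathcal B_k$ satisfies

$$\mathbb E(\langle\beta,x\rangle-s_k)^2=\beta^{\mathsf T}\Sigma\beta-(2\langle a_k,\beta\rangle-1)\operatorname{Var}s_k=\beta^{\mathsf T}\hat\Sigma\beta-\operatorname{Var}s_k+O(\Delta).$$

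Step 2 in Subsection 5.2 shows that $\mathcal B_k$ contains every filter of norm at most $R$. For an optimal one, the left-hand side equals $\sigma_k^2$. ∎

For noiseless data, the active factors themselves are thus recovered consistently.

### 3.3 Factors with Vanishing Fourth Cumulant

For light-tailed data, Gaussianity is the only distributional obstacle to finding an atom. The device is to evaluate the cumulant generating function $\psi_k(\omega)=\log\mathbb Ee^{\omega s_k}$ away from the origin, as in [14, 27].

**Corollary 3.2.** *Assume (M1) and $\mathbb Ee^{|x_j|}\le2$ for all $j$. In (M2), replace $|\kappa_k|\ge\kappa$ by*

$$\max_{|\omega|\le1/8}|\psi_k^{(4)}(\omega)|\ge\kappa .$$

*There is a constant $C_*$, polynomial in $R/\kappa$, with the following property. If $m\ge C_*\log(2d)$, then with probability at least $0.99$, a polynomial-time algorithm returns a list that contains every active atom, up to sign and entrywise error $C_*\sqrt{\log(2d)/m}$.*

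By Marcinkiewicz's theorem [21], the maximum is positive unless $s_k$ is Gaussian.

*Proof.* Tilt the law by $e^{\omega x_j}/\mathbb Ee^{\omega x_j}$, where $|\omega|\le1/8$. This density factorizes. The active factors, the sum of the inactive terms, and $n$ therefore remain independent, and $n$ remains Gaussian. Hence (1.3) holds with $\psi_k^{(4)}(\omega a_{k,j})$ in place of $\kappa_k$.

Products of $e^{\omega x_j}$ with monomials of degree at most four have bounded second moments, and $\mathbb Ee^{\omega x_j}\ge1$. So the tilted fourth moments are bounded, and the tilted cumulants can be estimated as in (E1). After rescaling by a numerical constant, Theorem 2.2 applies.

Jensen's inequality gives $\mathbb Ee^{|s_k|}\le2$, and thus $|\psi_k^{(5)}|\le C$ on $[-1/8,1/8]$. Run the algorithm for all $j$ and for all $\omega$ in a grid of mesh $c\kappa$. For each $k\in S$, one of these runs has $|a_{k,j}|=1$ and $|\psi_k^{(4)}(\omega a_{k,j})|\ge\kappa/2$. The union bound over the runs is absorbed in $C_*$. ∎

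## 4. Conclusion and Outlook

Under (M1)–(M3), the relevant part of the dictionary and its weights can be learned together, in polynomial time and at the oracle rate. Three limitations suggest further work.

- *Size of the polynomial.* The burn-in $\gamma^{-64}\log(2d)$ is far too large for practice. We have not optimized the exponent and do not know its best value.
- *Dependent active factors.* Arbitrary dependence is allowed only among the inactive factors. For dependent active factors, the natural target is the span of their atoms.
- *Curved links.* We do not determine the distributions for which the curvature term can be removed at the same rate.

## 5. Proofs

### 5.1 Proof of Theorem 2.2

Note that a $\delta'$-component with $\delta'\le1$ has $|\lambda|\le5$, and that its strength is at most $|\lambda|$. Our first lemma says that two components either have nearly the same atom or are nearly biorthogonal.

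**Lemma 5.1.** *Any two $\delta'$-components $(a,b,\lambda)$ and $(a',b',\lambda')$ satisfy*

$$|\lambda\langle a,b'\rangle|\operatorname{dist}(a,a')\le4\delta'.$$

*Proof.* Put $t=\lambda\langle a,b'\rangle$ and $t'=\lambda'\langle a',b\rangle$. We may assume $t\neq0$. Computing $\mathcal K(b,b',\cdot,\cdot)$ in two ways gives $\|t\,aa^{\mathsf T}-t'a'a'^{\mathsf T}\|_\infty\le2\delta'$. A column $i$ with $|a_i|=1$ shows that $\|a-\xi a'\|_\infty\le2\delta'/|t|$ for some $\xi\in\mathbb R$. Comparing norms gives $\big||\xi|-1\big|\le2\delta'/|t|$, and the claim follows. ∎

In the next two lemmas, $\mathcal T=\mathcal K$. The *collision* of $X$ and $X'$ is $\langle MXM,X'\rangle$.

**Lemma 5.2 (self-collision).** *There is a numerical constant $c_1>0$ such that every $X$ satisfying (S0)–(S3) with $\tau\le\gamma/2$ obeys*

$$\langle MXM,X\rangle+\tau\ge c_1\gamma^{10}.$$

*Proof.* Denote the left-hand side by $\vartheta^2$, with $\vartheta\ge0$. Let $\Sigma=\mathbb Exx^{\mathsf T}$, so that $\|\Sigma\|_\infty\le1$.

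*Step 1: A variance inequality.* For symmetric $Y$, put $\nu(Y)=\|\Sigma^{1/2}Y\Sigma^{1/2}\|_F$. The definition of the cumulant gives

$$\operatorname{Var}(x^{\mathsf T}Yx)=\langle\mathcal K[Y],Y\rangle+2\nu(Y)^2,\qquad\operatorname{Cov}(x^{\mathsf T}Yx,x_j^2)=\langle M,Y\rangle+2(\Sigma Y\Sigma)_{jj}.$$

We have $|(\Sigma Y\Sigma)_{jj}|\le\nu(Y)$ and $\operatorname{Var}(x_j^2)\le1$. By the Cauchy–Schwarz inequality,

$$|\langle M,Y\rangle|\le|\langle\mathcal K[Y],Y\rangle|^{1/2}+4\nu(Y). \tag{5.1}$$

*Step 2: Removing the directions of large variance.* Set $t=(\gamma/16)^2$ and

$$H=X^{1/2}\Sigma X^{1/2},\qquad P=H(tI+H)^{-1},\qquad Z=X^{1/2}PX^{1/2},\qquad Y=X-Z .$$

The eigenvalues $\xi_i\ge0$ of $H$ have sum $\langle\Sigma,X\rangle\le1$. Therefore

$$\nu(Y)^2=\sum_i\Big(\frac{t\xi_i}{t+\xi_i}\Big)^2\le t,\qquad\|P\|_F^2\le\operatorname{tr}P\le\frac1t .$$

We also have $Z=XWX$ with

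$$W=\Sigma^{1/2}(tI+\Sigma^{1/2}X\Sigma^{1/2})^{-1}\Sigma^{1/2}.$$

Since $0\preceq W\preceq\Sigma/t$, it follows that $\|W\|_\infty\le1/t$. Hence $\|Z\|_1\le\|X\|_1^2\|W\|_\infty\le1/t$.

*Step 3: Using the constraints.* By (S2) and (1.4),

$$\|X^{1/2}M_{ii'}X^{1/2}\|_F^2=\langle M_{ii'}XM_{ii'},X\rangle\le\vartheta^2 .$$

Pairing with $P$ gives $|\langle M_{ii'},Z\rangle|\le t^{-1/2}\vartheta$ for all $i,i'$, that is, $\|\mathcal K[Z]\|_\infty\le t^{-1/2}\vartheta$. By (S3) and (1.4), $|\langle\mathcal K[X],X\rangle|\le\vartheta^2/\gamma$. Expanding $Y=X-Z$, we obtain

$$|\langle\mathcal K[Y],Y\rangle|\le\vartheta^2/\gamma+\|\mathcal K[Z]\|_\infty(2\|X\|_1+\|Z\|_1)\le\vartheta^2/\gamma+3t^{-3/2}\vartheta .$$

Now (S1) and (5.1) yield

$$\frac\gamma2\le|\langle M,Y\rangle|+|\langle M,Z\rangle|\le\Big(\frac{\vartheta^2}\gamma+\frac{3\cdot16^3\,\vartheta}{\gamma^3}\Big)^{1/2}+\frac\gamma4+\frac{16\vartheta}\gamma .$$

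This is impossible if $\vartheta\le c\gamma^5$ with $c$ sufficiently small. ∎

Call two boxes *separated* if, for some $l$, their $l$-th sides have distance at least $\varepsilon$.

**Lemma 5.3.** *If $X$ and $X'$ satisfy (S0) and (S4) with tolerance $\tau$ for two separated boxes, then $\langle MXM,X'\rangle\le4\tau/\varepsilon^2$.*

*Proof.* On symmetric matrices, consider the seminorm $[Q]=\|X^{1/2}QX'^{1/2}\|_F$. It satisfies $[Q]^2=\langle QXQ,X'\rangle=\langle QX'Q,X\rangle$. By (S4) and (1.4),

$$[M_{jl}-\alpha_lM]\le h_l[M]+\sqrt\tau,\qquad[M_{jl}-\alpha_l'M]\le h_l'[M]+\sqrt\tau .$$

The triangle inequality gives $(|\alpha_l-\alpha'_l|-h_l-h_l')[M]\le2\sqrt\tau$. For a separating coordinate $l$, the first factor is at least $\varepsilon$. ∎

*Proof of Theorem 2.2.* Let $(a,b,\lambda)$ be a $\delta$-component of strength at least $\gamma$. We may change the signs of $(a,\lambda)$ and of $(b,\lambda)$. So assume that $a_j=1$ for some $j$ and that $\langle a,b\rangle>0$. We follow this component through the run with this $j$ and $\sigma=\operatorname{sign}\lambda$. Statements that do not involve it hold for every run.

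*Step 1: The test.* Put $X=bb^{\mathsf T}$. Entrywise,

$$M_{ii'}b=\lambda a_ia_{i'}a+O(\delta),\qquad MXM=\lambda^2aa^{\mathsf T}+O(\delta),\qquad\mathcal K[X]=\lambda\langle a,b\rangle aa^{\mathsf T}+O(\delta).$$

Let $a\in B$. Then (S1)–(S4) hold with $\tau=O(\delta)$, because, respectively,

$$\sigma\lambda\langle a,b\rangle\ge\gamma,\qquad a_i^2a_{i'}^2\le1,\qquad\gamma|\lambda\langle a,b\rangle|\le\lambda^2,\qquad(a_l-\alpha_l)^2\le h_l^2 .$$

The inequality $\|PXQ\|_\infty\le\|P\|_\infty\|X\|_1\|Q\|_\infty$ also shows that $|\tau_{\hat{\mathcal K}}(B)-\tau_{\mathcal K}(B)|\le C\delta$ for every box. Thus, if $C_0$ is large enough, every box containing $a$ is accepted. Moreover, every accepted box has $\tau_{\mathcal K}(B)\le\tau:=C_1\delta$ for a numerical constant $C_1$.

*Step 2: At most $N$ accepted boxes can be pairwise separated.* Suppose there are $N'$ such boxes, with solutions $X_1,\dots,X_{N'}$ for $\mathcal T=\mathcal K$. Their average satisfies (S0)–(S3), since these constraints are convex and do not involve the box. Each $X_i$ has self-collision at most $16$. Lemmas 5.2 and 5.3 give

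$$c_1\gamma^{10}\le\frac{16}{N'}+\frac{4\tau}{\varepsilon^2}+\tau .$$

We have $\varepsilon\ge c\gamma^{11}$. If the constant in $\delta\le c\gamma^{32}$ is small enough, the last two terms sum to at most $c_1\gamma^{10}/2$. Hence $N'\le N$.

*Step 3: The search.* The boxes of each generation are pairwise separated. Indeed, children of the same box have a rejected slab between them, and children of different boxes inherit separation. Each child contains an accepted slab, so each generation has at most $N$ boxes.

Within one box, the even-numbered slabs are pairwise separated, and so are the odd-numbered ones. A run therefore has at most $2N$ slabs. It follows that all sides of a final box have half-length at most $N\varepsilon\le\eta_0$. By Step 1, one of the final boxes contains $a$.

*Step 4: The refinement.* Throughout, $\tilde a_j=\|\tilde a\|_\infty=1$ and $\eta\le\eta_0$. If $|\lambda'|\le5$ and $\|a'-\tilde a\|_\infty\le\eta$, then $\lambda'a'^{\otimes3}$ differs entrywise from its linearization at $\tilde a$ by at most $5(3\eta^2+\eta^3)\le20\eta^2$.

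Let $(\hat b,\hat v,\hat\lambda)$ solve (2.1), and put $\hat a=\tilde a+\hat v/\hat\lambda$. Then $\hat a_j=\|\hat a\|_\infty=1$ and $\|\hat a-\tilde a\|_\infty\le\eta$, and $(\hat a,\hat b,\hat\lambda)$ is a $(3\delta+40\eta^2)$-component. Furthermore,

$$|\hat\lambda\langle a',\hat b\rangle|\ge\gamma/3-5\eta\ge\gamma/4\qquad\text{whenever }\|a'-\tilde a\|_\infty\le\eta. \tag{5.2}$$

In the last iteration, $\eta<384\,\delta/\gamma$, so $40\eta^2\le\delta$. Together with (5.2) for $a'=\hat a$, this proves the first assertion.

Now suppose that $\|a-\tilde a\|_\infty\le\eta$. Choose $\ell$ with $\ell\le|\lambda|<2\ell$. Then $\ell\langle\tilde a,b\rangle\ge\gamma/2-5\eta\ge\gamma/3$, and $(b,\lambda(a-\tilde a),\lambda)$ solves (2.1). So the box is not discarded. For the solution that is chosen, (5.2) gives

$$|\lambda\langle a,\hat b\rangle|\cdot|\hat\lambda\langle\hat a,b\rangle|=|\hat\lambda\langle a,\hat b\rangle|\cdot|\lambda\langle\hat a,b\rangle|\ge\frac\gamma4(\gamma-10\eta)\ge\frac{\gamma^2}{16}.$$

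One of the two factors on the left is at least $\gamma/4$. Since $a_j=\hat a_j=1$, Lemma 5.1 implies

$$\|\hat a-a\|_\infty=\operatorname{dist}(\hat a,a)\le\frac{16(3\delta+40\eta^2)}{\gamma}\le\frac\eta2 .$$

The last inequality uses $192\,\delta/\gamma\le\eta\le\gamma/2560$. Induction proves the second assertion.

*Step 5: Running time.* There are $2d$ runs, and each returns at most $N$ triples. A run uses at most $2dN/\varepsilon$ semidefinite programs and $O(N\log(2/\gamma)\log(1/\delta))$ linear programs, all of polynomial size.

Restricting $\tau$ to a sufficiently large constant range makes the feasible set of each semidefinite program bounded. This set contains an explicit ball of inverse-polynomial radius: take $X=I/(2d)$, and $E=P-Q+I$ in each constraint $P\preceq_\tau Q$. The ellipsoid method [15] therefore reaches accuracy $\delta$ in polynomial time. ∎

### 5.2 Proofs of Theorem 1.1 and Theorem 2.4

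We write $z_k$ for $z_{0,k}$. By (M2), the active factors are mutually independent, and they are jointly independent of the inactive ones. For $k\in S$, choose $j$ with $|a_{k,j}|=1$. Then $\mathbb E[x_j\mid s_k]=\pm s_k$, so $\mathbb Es_k^8\le1$.

For centered $V_1,V_2,V_3$, Hölder's inequality gives

$$|\operatorname{cum}(V_0,V_1,V_2,V_3)|\le4\|V_0\|_{L^2}\prod_{i=1}^3\|V_i\|_{L^6}. \tag{5.3}$$

When $V_1,V_2,V_3$ are functions of $s$, we may replace $V_0=y$ by $\mathbb E[y\mid s]=g(T)$.

The next lemma controls the part of the active factors that passes through an approximate filter.

**Lemma 5.4.** *Assume (M1)–(M3) and $\rho\le1$. If $U=\sum_{l\in S}u_ls_l$ with $|u_l|\le2\Delta$, then*

$$|\operatorname{cum}(y,U,U,U)|\le8L^2\rho^2|\operatorname{Cov}(y,U)|+CL^3\Delta .$$

*Proof.* Put $t=\operatorname{Cov}(T,U)$ and $v=\operatorname{Var}U\le4\rho^2$. Let $F\in C^2(\mathbb R^2)$ have second partial derivatives bounded by $CL(1+|\xi_1|+\xi_2^2)$ at each point $(\xi_1,\xi_2)$. We claim that

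$$\mathbb E[UF(T,U)]=t\,\mathbb E\partial_1F(T,U)+v\,\mathbb E\partial_2F(T,U)+O(L\Delta). \tag{5.4}$$

Fix $l\in S$, let $T_l=T-z_ls_l$ and $U_l=U-u_ls_l$, and set $\phi(\xi)=F(T_l+z_l\xi,U_l+u_l\xi)$. This random function is independent of $s_l$. For $|\xi|\le|s_l|$,

$$|\phi''(\xi)|\le CL(z_l^2+u_l^2)(1+|T_l|+U_l^2+s_l^2).$$

Taylor expansion of $\phi$ and $\phi'$ at zero therefore gives

$$\big|\mathbb E[s_l\phi(s_l)]-\operatorname{Var}(s_l)\,\mathbb E\phi'(s_l)\big|\le CL(z_l^2+u_l^2).$$

Multiply by $u_l$ and sum over $l$. Since $\sum_l(z_l^2+u_l^2)\le5$, this proves (5.4).

Let $\bar g=g-\mathbb Eg(T)$, so that $|\bar g(\xi)|\le L(1+|\xi|)$. Apply (5.4) first to $F=\bar g(\xi_1)$ and then to $F=\bar g(\xi_1)(\xi_2^2-v)$. The results are

$$\operatorname{Cov}(y,U)=\mu t+O(L\Delta),$$

$$\operatorname{cum}(y,U,U,U)=\mathbb E[\bar g(T)(U^3-3vU)]=t\,\mathbb E[g'(T)(U^2-v)]+O(L\Delta).$$

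The last expectation has modulus at most $2Lv\le8L\rho^2$. The first identity gives $|t|\le L|\operatorname{Cov}(y,U)|+CL^2\Delta$, and the lemma follows. ∎

*Proof of Theorem 2.4.*

*Step 1: Moments.* For a variable of variance at most one and $m\ge C\log(2/\alpha)$, the median of means has error at most $C\sqrt{\log(2/\alpha)/m}$ with probability at least $1-\alpha$ [19]. By (M1), this applies to each of the at most $(d+2)^4$ monomials in (E1). Cumulants are fixed polynomials in these bounded moments. With probability at least $0.99$, all estimated covariances and cumulants thus have error at most $\delta$.

We work on this event. The rest of the proof is deterministic, and expectations refer to a fresh sample. The assumption on $m$ ensures $\delta\le c\gamma^{32}$. Since $R^2\le1/\gamma$, we also have $R^3\delta\le\Delta\le1/8$.

*Step 2: Atoms and filters.* Fix $k\in S$ and any filter $\beta_k$ with $\|\beta_k\|_1\le R$. Apply Lemma 5.1 to a triple $(\hat a,\hat b,\hat\lambda)$ returned by Theorem 2.2 and to $(a_k,\beta_k/R,\kappa_k/R)$. Since $|\hat\lambda|\ge\gamma/4$,

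$$|\langle\hat a,\beta_k\rangle|\operatorname{dist}(\hat a,a_k)\le64R\delta/\gamma=\Delta/(2R).$$

Call $\hat a$ *near* if $\operatorname{dist}(\hat a,a_k)\le1/(2R)$, and *far* otherwise. A near atom has $|\langle\hat a,\beta_k\rangle|\ge1/2$, and hence $\operatorname{dist}(\hat a,a_k)\le\Delta/R$. A far atom has $|\langle\hat a,\beta_k\rangle|\le\Delta$.

By Theorem 2.2, a near atom exists. Two near atoms have distance at most $1/(4R)$, while a near and a far atom have distance greater than $1/(4R)$. So (E2) keeps exactly one near atom. Label it $\hat a_k$, and choose the sign of $(a_k,s_k,z_k,\beta_k)$ so that $\|\hat a_k-a_k\|_\infty\le\Delta/R$. Different active factors receive different atoms, because $\operatorname{dist}(a_k,a_l)\ge1/R$ for $k\ne l$. This proves the first part, and it shows that $\beta_k\in\mathcal B_k$.

The same bound gives

$$|\langle a_l,\beta\rangle-\mathbf 1_{\{l=k\}}|\le2\Delta\qquad\text{for all }k\in I,\ l\in S,\ \beta\in\mathcal B_k. \tag{5.5}$$

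For $k\in S$, choose $j$ with $|\hat a_{k,j}|=1$ and compute $\mathcal K(\hat b_k,\beta_k,e_j,e_j)$ in two ways. This yields $\kappa_k\langle\hat a_k,\hat b_k\rangle=\hat\lambda_k+O(\Delta)$. All returned triples satisfy $\gamma/20\le|\langle\hat a_k,\hat b_k\rangle|\le1$. We conclude that

$$|\hat\kappa_k-\kappa_k|\le C\Delta/\gamma\quad(k\in S),\qquad|\hat\kappa_k|\ge\gamma/4\quad(k\in I). \tag{5.6}$$

*Step 3: Selection.* If $\mathcal B_k$ is empty, then $k\notin S$ and there is nothing to prove. Otherwise, (5.5) gives

$$\langle\hat\beta_k,x\rangle=\mathbf 1_{\{k\in S\}}s_k+\sum_{l\in S}u_ls_l+V,\qquad|u_l|\le2\Delta, \tag{5.7}$$

where $V$ is independent of $y$ and the active factors jointly. Hence $|\hat\theta_k-\theta_k|\le R\delta+2\rho\le3\rho$.

For $k\in S$, let $T'$ arise from $T$ by replacing $s_k$ with an independent copy $s_k'$. Then

$$2\theta_kz_k=\mathbb E[(g(T)-g(T'))(T-T')].$$

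If $g$ is non-decreasing, the integrand is non-negative, and it vanishes only when $g(T)=g(T')$. This proves the second part.

*Step 4: Weights.* Put $\Lambda=(L/\gamma)^3$. Since $\Delta\le128\,\delta/\gamma^2$, the additional assumption on $m$ makes $\Lambda\rho$ smaller than any prescribed numerical constant. In (5.7), set $U=\sum_{l\in S\setminus\{k\}}u_ls_l$. The Marcinkiewicz–Zygmund inequality gives $\|U\|_{L^6}\le C\rho$. The term $V$ does not contribute to any cumulant that involves $y$.

First let $k\in I\setminus S$. Then $\operatorname{Cov}(y,U)=\hat\theta_k+O(\Delta)$. Lemma 5.4 and (5.6) give

$$|\tilde z_k|\le C\Lambda(\rho^2|\hat\theta_k|+\Delta).$$

If $k$ survives the screening in (E4), then $\rho|\hat\theta_k|<|\tilde z_k|$. Since $C\Lambda\rho\le1/2$, it follows that $|\tilde z_k|\le2C\Lambda\Delta$.

Now let $k\in S$. We have $\|g(T)-g(T-z_ks_k)\|_{L^2}\le L|z_k|$, and thus $|\theta_k|\le L|z_k|$. As $\beta_k\in\mathcal B_k$, the minimization in (E3) ensures

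$$|\hat\theta_k|\le|\langle\hat q,\beta_k\rangle|\le L|z_k|+\Delta. \tag{5.8}$$

By (5.7), this implies $|\operatorname{Cov}(y,U)|\le2L|z_k|+C\Delta$.

Expand $\mathcal Y(\hat\beta_k,\hat\beta_k,\hat\beta_k)$ as the cumulant of $y$ with three copies of $(1+u_k)s_k+U$. There are three kinds of terms.

- The term without $U$ equals $\kappa_k\zeta_k+O(\Delta)$, because $|\kappa_k\zeta_k|\le4$ by (5.3).
- In the terms with both $s_k$ and $U$, we may replace $y$ by $g(T)-g(T-z_ks_k)$, because $s_k$ is independent of $(T-z_ks_k,U)$. By (5.3), these terms are $O(L|z_k|\rho)$.
- The term without $s_k$ is $O(L^3(\rho^2|z_k|+\Delta))$ by Lemma 5.4.

Replacing $\mathcal Y$ by $\hat{\mathcal Y}$ costs at most $R^3\delta\le\Delta$. Dividing by $\hat\kappa_k$ and using (5.6) and $|\zeta_k|\le4/\gamma$, we obtain

$$|\tilde z_k-\zeta_k|\le C\Lambda(\Delta+\rho|z_k|).$$

By (5.8), the screening changes $\tilde z_k$ by at most $\rho(L|z_k|+\Delta)$.

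Thus the screened vector $\bar z$ satisfies $|\bar z_k-\zeta_k|\le C\Lambda(\Delta+\rho|z_k|)$ for all $k\in I$. Let $J=S\cup\operatorname{supp}\hat z$, so that $|J|\le2r$. The vector $\hat z$ is a best $r$-term approximation of the restriction $\bar z_J$, and $\zeta$ is $r$-sparse. Hence

$$\|\hat z-\zeta\|_2\le2\|\bar z_J-\zeta\|_2\le C\Lambda(\sqrt{2r}\,\Delta+\rho)\le CL^3\gamma^{-5}\sqrt{r\log(2d)/m}.$$

*Step 5: The curvature term.* For $k\in S$, put $G(\xi)=\mathbb Eg(T-z_ks_k+\xi)$. In the definition of $\zeta_k$, we may replace $y$ by

$$\mathbb E[y\mid s_k]=G(z_ks_k)=G(0)+G'(0)z_ks_k+Q,\qquad|Q|\le\tfrac12\|g''\|_\infty z_k^2s_k^2 .$$

By (5.3), $|\zeta_k-G'(0)z_k|\le2\|g''\|_\infty z_k^2/\kappa$. Moreover, $|G'(0)-\mu|\le\|g''\|_\infty|z_k|$. Since $\kappa\le1$, the third part follows. ∎

*Proof of Theorem 1.1.* Combine the first and third parts of Theorem 2.4, using $\big(\sum_kz_k^4\big)^{1/2}=\|z_0\|_4^2$. ∎
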